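# Distributed Learning of Selective State Space Models: Global Optimality in Polynomial Time and the Price of Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective state space models (SSMs) such as Mamba are trained by nonconvex optimization. Their federated convergence guarantees reach only stationary points, at a cost polynomial in the memory length. We prove that norm-bounded selective SSMs of any fixed depth are agnostically learnable in polynomial time, under every distribution and without a stability margin. The learner is FedAvg, applied to the linear readout of a frozen random recurrent network. For arbitrarily heterogeneous clients, it comes within $\varepsilon$ of the best SSM of depth $Q$ and memory $\tau$. Up to factors polynomial in the dimension and $1/\varepsilon$, its width and number of rounds are
$$\Big(2+\frac{\log\tau}{\kappa}\Big)^{O(\kappa)},\qquad \kappa=2^{O(Q)}\log(1/\varepsilon).$$
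We prove a statistical query lower bound of the same form, with $\kappa=2^{\Omega(Q)}\log(1/\varepsilon)$, for every $Q\ge2$ and every $\tau$. At fixed depth and accuracy, the price of memory is therefore polylogarithmic.

## 1 Introduction

Selective SSMs process a sequence in linear time through a recurrence whose forgetting rate depends on the current token [1, 2]. This gate separates them from linear dynamical systems and from linear attention, both of which have efficient learning algorithms [3, 4]. It also makes them hard to analyze. The influence of an early token passes through a product of unknown nonlinear gates, one for each later token. Even one layer thus unrolls into a network as deep as the sequence is long.

**Research Gap.** Piaseczny, Shisher, Wang and Brinton [5] recently gave architecture-aware bounds for FedAvg and FedProx on selective SSMs. They control the average squared gradient, provided that the iterates stay bounded and stable. If $\rho<1$ bounds the transitions, their single-layer bound contains the twelfth power of the memory length $\tau=1/(1-\rho)$. Such a bound does not say whether the trained model predicts well, or whether long memory is a real obstacle. This leads to the following question:

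> ***Can heterogeneous clients efficiently learn to predict as well as the best deep selective SSM, and what do memory, depth and selectivity cost?***

**Contributions.**

- **Global optimality in polynomial time.** One explicit distribution of small recurrent circuits approximates every norm-bounded selective SSM (Theorem 4.2). FedAvg on these features competes with the global optimum of the SSM class (Theorem 4.4). No assumption is made on the labels, the similarity of clients, or the training trajectory. To our knowledge, this is the first distribution-free polynomial-time learning guarantee for SSMs with unknown input-dependent gates, even for one layer.
- **Matching lower bounds.** The joint dependence on memory, accuracy and depth is optimal among statistical query algorithms, up to the constants in the exponents (Theorem 4.6). For fixed features, the doubly exponential dependence on the range of the gate is also necessary (Proposition 4.7).

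The learner is improper. It returns a linear-time recurrent network whose architecture differs from that of the comparator.

## 2 Related Work

**Learning State Space Models.** Spectral filtering learns symmetric linear dynamical systems without a spectral gap [3]. The closest result to ours is due to Yau et al. [4], who agnostically learn one layer of linear attention in polynomial time. Their model has no forgetting gate and is exactly linear in cubic features. Gradient training of Mamba has been analyzed under structured data models [6]. There are also generalization bounds [7] and minimax rates for fractional Brownian inputs [8]. Cirone et al. [9] use path signatures to describe the expressive power of selective SSMs. Humphries and Midgley [10] obtain length-free perturbation bounds by measuring the timescale logarithmically, and the real-variable part of Lemma A.3 uses the same property of softplus.

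**Kernels and Distributed Optimization.** Improper learning through polynomial approximation and kernels is due to Shalev-Shwartz, Shamir and Sridharan [11] for one sigmoid, and to Zhang, Lee and Jordan [12] for deep networks. Those bounds deteriorate rapidly with depth, so they cannot be applied to an unrolled recurrence. Recursive sampling of features follows [13]. Our treatment of the gate adapts the uniformization of Markov chains [14]. The analysis of FedAvg [15] uses the standard virtual average [16], and the query bound uses the parity argument of [17].

## 3 System Model

Norms of vectors are Euclidean, and norms of matrices are spectral unless marked $F$. We write $\log$ for $\log_2$ and $\operatorname{sp}(z)=\ln(1+e^z)$ for softplus.

**State Space Model.** Fix a set $\mathcal X$ of admissible finite sequences with tokens in $\mathbb R^D$. A *head* has scalars $a\ge0$ and $\beta\in\mathbb R$, vectors $b,c$, and matrices $G,V,O$. Starting from $h_0=0$, it maps a sequence $u$ to the sequence $y$ given by
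$$\Delta_t=\operatorname{sp}(\beta\mathbf 1+Gu_t),\qquad h_t=e^{-a\Delta_t}\odot h_{t-1}+\langle b,u_t\rangle\,\Delta_t\odot Vu_t,\qquad y_t=\langle c,u_t\rangle\,Oh_t. \tag{1}$$
A *layer* outputs a skip term $Pu_t$ plus the sum of finitely many heads. A *network* $f$ composes $Q$ layers of arbitrary widths and has outputs $f_t(x)\in\mathbb R^D$.

The layer of [5] has $P=0$ and one head per state index $n\le N$. That head has $a=-A_n$, $\beta=0$, $G=W_\Delta$ and $V=O=I$, and $b,c$ are the $n$-th rows of $W_B,W_C$. The selective scans of Mamba and Mamba-2 are also sums of heads.

**Distributed Optimization Environment.** Client $k\le K$ has a weight $p_k\ge 0$, with $\sum_kp_k=1$, and a distribution $\mathcal P_k$ over triples $(x,y^*,w)$. Here $x\in\mathcal X$, $y^*$ is a target sequence, and $w$ is a probability vector over positions. This covers both average token loss and last-token loss. The population objective is
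$$\mathcal L(f)=\sum_kp_k\mathcal L_k(f),\qquad \mathcal L_k(f)=\mathbb E_{\mathcal P_k}\sum_tw_t\,\ell(f_t(x),y^*_t).$$
In each of $T$ rounds of FedAvg, every client starts from the server's parameters and takes $E$ stochastic subgradient steps of size $\eta$ on fresh mini-batches. The server then forms the $p_k$-weighted average.

**Frozen Recurrent Features.** Fix $\tau\ge2$ and an integer $\kappa\ge1$. The set of *rates* is $\mathcal R=\{2^{-i}:i=0,\dots,\lfloor\log\tau\rfloor\}$, of size $J=1+\lfloor\log\tau\rfloor$. The delay and the moving average are
$$(\mathsf Zu)_t=u_{t-1},\qquad(\mathsf F_\lambda u)_t=\sum_{j\le t}\lambda(1-\lambda)^{t-j}u_j,\qquad u_0=0.$$
A *profile* is a distribution on $\mathcal R$ of the form $\mu_\lambda=(1+n_\lambda)/(J+\kappa)$, where the $n_\lambda$ are nonnegative integers with sum $\kappa$. Let $\Pi$ be the set of profiles.

The procedure $\mathrm{Gen}(\mu,\lambda)$ returns a scalar sequence by choosing uniformly among six options:

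1. the constant $1$;
2. $\frac12\langle\mathbf s,x_t\rangle$, with $\mathbf s$ uniform on $\{\pm1\}^D$;
3. the product of two independent calls to $\mathrm{Gen}(\mu,\lambda)$;
4. $\mathsf Z\,\mathrm{Gen}(\mu,\lambda)$;
5. $\mathsf F_\lambda\,\mathrm{Gen}(\mu,\lambda)$;
6. $\mathrm{Gen}(\mu,\lambda')$, with a fresh rate $\lambda'\sim\mu$.

A *feature* is $\varphi=\mathrm{Gen}(\mu,\lambda)$, with $\mu$ uniform on $\Pi$ and $\lambda\sim\mu$. Each call makes $5/6$ further calls on average. A feature is thus a recurrent circuit with six nodes in expectation.

The clients share $m$ independent features, collected in $\Phi_t(x)=m^{-1/2}(\varphi^1_t(x),\dots,\varphi^m_t(x))$. They train the readout $\Theta\in\mathbb R^{D\times m}$ of the predictor $\Theta\Phi$.

## 4 Theoretical Analysis

We first approximate selective SSMs by the frozen features, then analyze FedAvg, and finally give the lower bounds. The proofs are in Appendices A, B and C.

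### 4.1 Approximation Bound for Selective SSMs

Fix $M\ge1$. For a head, put
$$\bar\Delta=\operatorname{sp}(\beta+M),\qquad\bar\nu=1-e^{-a\bar\Delta},\qquad\gamma=\frac{\bar\Delta}{\max\{\bar\nu,1/\tau\}}\le\min\Big\{\bar\Delta+\frac1a,\ \tau\bar\Delta\Big\}.$$
Its *gain* is $\gamma\|O\|\|V\|\|b\|\|c\|$.

**Definition 4.1 (Comparator class).** For $\Lambda\ge2$, the class $\mathcal F(Q,M,\Lambda,\tau)$ consists of the depth-$Q$ networks with the following properties.

1. On $\mathcal X$, every layer input satisfies $\|u_t\|\le1$.
2. On $\mathcal X$, every coordinate of every $Gu_t$ lies in $[-M,M]$.
3. In each layer, $\|P\|$, the row norms of each $G$, and the total gain of the heads are at most $\Lambda$.
4. Either every head has $\bar\nu\ge1/\tau$, or every sequence in $\mathcal X$ has length at most $\tau$.

These conditions concern only the comparator. By condition 4, one can always take $\tau$ to be the sequence length. After rescaling, the assumptions of [5] place a network in this class, with $\tau=\max\{2,1/(1-\rho)\}$ and with $M,\Lambda$ independent of the dimension and the length. When long memory comes from a very negative bias $\beta$ and $a\ge1$, as at Mamba's initialization, the gain stays bounded as $\tau\to\infty$.

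**Theorem 4.2 (Approximation by frozen features).** There is a constant $C=e^{O(M)}$ such that the following holds. For $\varepsilon\in(0,1)$, let
$$\kappa=\big\lceil(C\log\Lambda)^Q\log(\Lambda/\varepsilon)\big\rceil,\qquad B=(2+J/\kappa)^{4\kappa}. \tag{2}$$
For every $f\in\mathcal F(Q,M,\Lambda,\tau)$ there is a random vector $\alpha\in\mathbb R^D$, determined by the draw of $\varphi$, such that
$$\sup_{x\in\mathcal X,\ t}\big\|f_t(x)-\mathbb E[\alpha\,\varphi_t(x)]\big\|\le\varepsilon,\qquad\sup_{\|e\|=1}\mathbb E\langle e,\alpha\rangle^4\le B^4.$$
For single-layer networks whose gate rows have norm at most $M$, the same holds with $\kappa=\lceil C\log(\Lambda/\varepsilon)\rceil$.

*Discussion.* Two features of the recurrence must be overcome.

The first is the long product of gates. However slowly a head forgets, its forgetting rate varies by a factor of at most $e^{2M}$. We therefore expand the recurrence around a moving average of comparable rate. The resulting series converges geometrically, with a ratio that does not depend on $\tau$.

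The second is that the rates are unknown. Guessing a rate at each occurrence of a head would cost $J^{\Theta(\kappa)}$, which is superpolynomial when $\varepsilon=1/\tau$. However, a network uses the same heads at every position, so it has a single allocation of gain among the rates. The profile guesses this allocation once.

### 4.2 Convergence Analysis

**Assumption 4.3 (Loss).** Each $\ell(\cdot,y^*)$ is nonnegative, convex and $1$-Lipschitz, and $\mathcal L(0)<\infty$.

Softmax cross-entropy satisfies this after division by $\sqrt2$.

**Theorem 4.4 (Global optimality of FedAvg).** Under Assumption 4.3, take $\kappa$ and $B$ from Theorem 4.2. For any $E\ge1$, set $m=T=\lceil DB^2/\varepsilon^2\rceil$ and $\eta=\varepsilon/E$. Run FedAvg from $\Theta^0=0$, and let $\hat\Theta$ be the average of the broadcast readouts $\Theta^0,\dots,\Theta^{T-1}$. For all client distributions,
$$\mathbb E\,\mathcal L(\hat\Theta\Phi)\le\inf_{f\in\mathcal F(Q,M,\Lambda,\tau)}\mathcal L(f)+9\varepsilon.$$
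This remains true if each local subgradient is perturbed by an arbitrary error of Frobenius norm at most $1/T$.

Processing a token takes $O(Dm)$ arithmetic operations in expectation. Since $2+y\le2e^{y/2}$,
$$B\le\min\big\{16^\kappa(2\tau)^3,\ (J+2)^{4\kappa}\big\}. \tag{3}$$
Taking $\tau=S$ in (3) gives the following.

**Corollary 4.5 (Polynomial time without stability).** Fix $Q$ and $M$, and let all sequences have length at most $S\ge2$. With $E=1$ and one sample per step, the rounds, communication and expected work per client are:

- polynomial in $D,S,1/\varepsilon$ for fixed $\Lambda$;
- quasi-polynomial in $D,S,\Lambda,1/\varepsilon$ in general;
- polynomial in $D,S,\Lambda,1/\varepsilon$ for single-layer comparators whose gate rows have norm at most $M$.

*Discussion.* The last case covers the single-layer model of [5] with bounded projection matrices and any $A\le0$, because then $\Lambda=O(NS)$. In particular it includes $\rho=1$. By the second bound in (3), the number of rounds is polylogarithmic in $\tau$ when the other parameters are fixed.

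### 4.3 Lower Bounds

A *statistical query* (SQ) algorithm submits functions of a sample with values in $[-1,1]$, and receives their means up to an adversarial error $\vartheta$. This includes end-to-end training of any architecture by clipped gradients that are known only to that precision. If the algorithm makes $n_q$ queries, its *cost* is $n_q/\vartheta^2$. Appendix B implements our learner with SQ cost $\operatorname{poly}(D,B,1/\varepsilon)$.

**Theorem 4.6 (Memory, accuracy and depth).** There are absolute constants $c_*,\varepsilon_0>0$ such that the following holds. Let $Q\ge2$, $\Lambda\ge50$, $\tau\ge2$, $\varepsilon\le\varepsilon_0$ and $D\ge\Lambda3^Q\log(1/\varepsilon)$. Suppose that, for every $\mathcal X$ and every distribution, an SQ algorithm attains logistic loss within $\varepsilon$ of the optimum over $\mathcal F(Q,1,\Lambda,\tau)$ with probability at least $1/2$. Then its cost is at least
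$$\tfrac12\,(\Lambda+J/\kappa')^{\kappa'/2}-\varepsilon^{-2},\qquad\kappa'=c_*3^Q\log(1/\varepsilon).$$

*Discussion.* For fixed $\Lambda$, this has the form of (2) at every memory length. The exponent must be exponential in depth, and the power of $\log\tau$ must grow like $\log(1/\varepsilon)$. The theorem also rules out SQ cost polynomial in $D$, $\Lambda$ and $1/\varepsilon$ jointly, already at depth two.

**Proposition 4.7 (Selectivity).** Let $M\ge4$ and $n=\lfloor e^M/30\rfloor$. There is a set $\mathcal X$, with dimension and length $n+2$, with the following property. Every linear space that uniformly approximates $\mathcal F(1,M,2e^M,n+2)$ within $1/8$ has dimension $\exp(\Omega(e^{M/2}))$.

On this class, (2) gives $B=\exp(e^{O(M)})$.

## 5 Conclusion

Norm-bounded selective SSMs of fixed depth can be learned to global optimality in polynomial time by heterogeneous clients. At fixed accuracy, memory costs a polylogarithmic factor, and this cost is necessary for statistical queries. Depth and the range of the gate are far more expensive.

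The exponents are large, so the results concern complexity rather than practical training. Like [5], we omit normalization layers and the other components that surround the scan. We also do not show that gradient descent on the comparator's own weights finds a global optimum.

# Appendix

## A Approximation Bound Proof

A *signal* is a vector-valued function $f_t(x)$ of $x\in\mathcal X$ and a position $t$. We write $\|f\|_\infty=\sup_{x,t}\|f_t(x)\|$. For complex vectors, $\langle\cdot,\cdot\rangle$ is bilinear.

### A.1 Feature Norms

Given a law of features, define
$$[f]=6\,\inf_\alpha\ \sup_{\|e\|=1}\big(\mathbb E\langle e,\alpha\rangle^4\big)^{1/4}.$$
The infimum is over functions $\alpha$ of the draw such that $f_t(x)=\mathbb E[\alpha\varphi_t(x)]$ for all $x,t$. This quantity is subadditive, and $[Wf]\le\|W\|[f]$ for every matrix $W$.

Fix a profile $\mu$. We write $[f]_\lambda$ for the law $\mathrm{Gen}(\mu,\lambda)$, $[f]_\mu$ for its mixture over $\lambda\sim\mu$, and $[f]_*$ for the full law.

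**Lemma A.1.** Under each of these laws, $\mathbb E\varphi_t(x)^4\le1$. Moreover:

(a) $[1]_\lambda\le36$ and $[x]_\lambda\le100$.

(b) $[\mathsf Zf]_\lambda\le6[f]_\lambda$ and $[\mathsf F_\lambda f]_\lambda\le6[f]_\lambda$.

(c) $[g\odot f]_\lambda\le\max_d[g_d]_\lambda\cdot[f]_\lambda$.

(d) $[f]_\lambda\le6[f]_\mu$ and $[f]_*\le|\Pi|\,[f]_\mu$.

(e) $[\sum_\lambda f^\lambda]_\mu\le\max_\lambda[f^\lambda]_\lambda/\mu_\lambda$. In particular, $[x]_\mu\le100$.

**Proof of Lemma A.1:** Condition on everything except the sign vectors. The leaves have fourth moment at most one, since $\mathbb E\langle\mathbf s,x_t\rangle^4\le3$. Products preserve this bound by independence. Delays and moving averages preserve it by Minkowski's inequality.

A representation that uses only an event of probability $p$ becomes a representation under the whole law when multiplied by $1/p$ on that event and by zero elsewhere. This proves (b) and (d). It also proves (a), using $x_t=\mathbb E[2\mathbf s\cdot\frac12\langle\mathbf s,x_t\rangle]$ and $72\cdot3^{1/4}<100$.

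For (c), let $\alpha'_d$ represent $g_d$ on the first factor of option 3, with fourth moment at most $B_1^4$. Let $\alpha''$ represent $f$ on the second factor, with directional fourth moments at most $B_2^4$. Then $\alpha'\odot\alpha''$ represents $g\odot f$ on that option. For a unit vector $e$, independence and Jensen's inequality give
$$\mathbb E\langle e,\alpha'\odot\alpha''\rangle^4\le B_2^4\,\mathbb E\Big(\sum_de_d^2\alpha_d'^2\Big)^2\le B_1^4B_2^4.$$
The factor 6 in the definition of $[\cdot]$ absorbs the cost of selecting the option.

For (e), use $\alpha^\lambda/\mu_\lambda$ on the event that the rate is $\lambda$, where $\alpha^\lambda$ represents $f^\lambda$. The last claim is the case $f^\lambda=\mu_\lambda x$. ∎

### A.2 Expansions

An *expansion* of a signal $f$ is a series $f(\zeta)=\sum_{j\ge0}f_j\zeta^j$ with real signal coefficients that converges for $|\zeta|<2$ and satisfies $f(1)=f$. We measure it in three ways.

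- Its *size* is $\sup_{|\zeta|<2}\|f(\zeta)\|_\infty$.
- Its *deviation* is $\sup_{|\zeta|<2}\|f(\zeta)-f\|_\infty$.
- For a given feature norm, put $\mathcal N_r(f)=\sum_jr^j[f_j]$. The expansion has *cost* $H\ge2$ if $\mathcal N_{1/H}(f)\le H$. It then also has every larger cost.

If the size is at most $A$ and the cost is $H$, then Cauchy's estimate and the definition give
$$\|f_j\|_\infty\le A2^{-j},\qquad[f_j]\le H^{j+1}. \tag{4}$$
Suppose every coordinate of $g(\zeta)$ has cost $H$ in $[\cdot]_\lambda$. Then (4) and Lemma A.1(c) give
$$\mathcal N_r(g\odot f)\le2H\,\mathcal N_r(f)\qquad\text{for }r\le1/(2H). \tag{5}$$
The same bound holds for multiplication by a scalar expansion.

**Lemma A.2 (Summation).** Let $g^{(i)}(\zeta)$, $i\ge0$, be expansions of size at most $A\theta^i$, where $\theta<1$. Suppose $\mathcal N_{1/H}(g^{(i)})\le H^{i+1}$ with $H\ge2$. Let $n$ be a positive integer with $2^{1/n}\le\theta^{-1/2}$. Then
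$$g(\zeta)=\sum_i\zeta^{\lfloor i/n\rfloor}g^{(i)}(\zeta)$$
is an expansion of $\sum_ig^{(i)}(1)$ with cost $H^{2n}$ and size at most $A/(1-\sqrt\theta)$. For $|\zeta|<2$,
$$\Big\|g(\zeta)-\sum_ig^{(i)}(\zeta)\Big\|_\infty\le\frac{2A\theta^{n/2}}{1-\sqrt\theta}.$$

**Proof of Lemma A.2:** We have $|\zeta|^{\lfloor i/n\rfloor}\le\theta^{-i/2}$. This gives uniform convergence and the size bound. It also gives the last inequality, since the terms with $i<n$ cancel.

Each coefficient of $g$ involves finitely many $i$. With $r=H^{-2n}$, grouping the terms by $l=\lfloor i/n\rfloor$ gives
$$\mathcal N_r(g)\le\sum_{l\ge0}n\,r^lH^{(l+1)n}\le2nH^n\le H^{2n}.\qquad∎$$

By (4), we may apply the lemma to the constant expansions $g^{(i)}=f_i$ with $\theta=1/2$. For every $n\ge2$, this converts an expansion of size $A$ and cost $H$ into one with
$$\text{deviation at most }7A\,2^{-n/2}\quad\text{and}\quad\text{cost }H^{2n}. \tag{6}$$

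### A.3 Uniformization of One Head

The *rate of a head* is the smallest $\lambda\in\mathcal R$ with $\lambda\ge\max\{\bar\nu,1/\tau\}$. It satisfies $\lambda<2\max\{\bar\nu,1/\tau\}$. Define
$$\Delta(z)=\operatorname{sp}(\beta+z),\quad\nu(z)=1-e^{-a\Delta(z)},\quad\psi=1-\frac\nu\lambda,\quad\chi=\frac{\Delta}{\gamma\lambda},\quad\omega=\frac{e^{-2M}}2.$$

**Lemma A.3 (Uniform gate bounds).** The functions $\psi,\chi$ are holomorphic and bounded by $9$ on the rectangle $|\operatorname{Re}z|\le M+1$, $|\operatorname{Im}z|\le1$. They map $[-M,M]$ into $[0,1]$. If $\bar\nu\ge1/\tau$, then $\psi\le1-\omega$ on $[-M,M]$.

**Proof of Lemma A.3:** On the real line $0\le\Delta'\le\Delta$, so $\Delta(z+s)\le e^s\Delta(z)$ for $s\ge0$. Concavity of $1-e^{-y}$ then gives
$$e^{-2M}\bar\nu\le\nu(z)\le\bar\nu\qquad(z\in[-M,M]).$$
Together with $\bar\nu\le\lambda$ and $\bar\Delta\le\gamma\lambda$, this shows that both ranges lie in $[0,1]$. If $\bar\nu\ge1/\tau$, then $\lambda<2\bar\nu$, so $\psi\le1-\omega$.

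On the rectangle, $v=e^{\beta+z}$ has positive real part. Hence $\operatorname{Re}\Delta(z)\ge0$, and $|1+sv|\ge(1+s|v|)/\sqrt2$ for $s\ge0$. It follows that
$$|\Delta(z)|=\Big|\int_0^1\frac{v\,ds}{1+sv}\Big|\le\sqrt2\,\Delta(\operatorname{Re}z)\le4\bar\Delta.$$
Thus $|\chi|\le4$. Also $|\nu(z)|\le\min\{2,4a\bar\Delta\}\le8\bar\nu$, because $1-e^{-y}\ge\frac12\min\{1,y\}$ for $y\ge0$. Hence $|\psi|\le9$. ∎

**Lemma A.4 (Substitution).** There is $\delta\in(0,1)$, depending only on $M$ and with $1/\delta=e^{O(M)}$, such that the following holds. Let $z$ be a signal with values in $[-M,M]$ that has an expansion of deviation at most $\delta$ and cost $H$ in $[\cdot]_\lambda$. Then $\psi(z)$ and $\chi(z)$ have expansions of deviation at most $\omega/2$ and cost $H^{O(M^2)}$.

**Proof of Lemma A.4:** Let $\sigma\in\{\psi,\chi\}$ and $\varrho=1+1/M$. The Bernstein ellipse of $[-M,M]$ with parameter $\varrho$ lies in the rectangle of Lemma A.3. Bernstein's coefficient bound [18, Theorem 8.1] gives
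$$\sigma(z)=\sum_i\sigma_i\mathcal T_i(z/M),\qquad|\sigma_i|\le18\varrho^{-i},$$
where $\mathcal T_i$ is the Chebyshev polynomial. Inside the ellipse with parameter $\sqrt\varrho$, we have $|\mathcal T_i(z/M)|\le\varrho^{i/2}$.

Take $\delta$ to be a small absolute multiple of $\omega$. Then the $\delta$-neighborhood of $[-M,M]$ lies in the smaller ellipse. Cauchy's estimate for $\sigma'$ also gives $|\sigma(z(\zeta))-\sigma(z)|\le18\delta\le\omega/4$.

The expansions $g^{(i)}(\zeta)=\sigma_i\mathcal T_i(z(\zeta)/M)$ have size at most $18\varrho^{-i/2}$. The recurrence $\mathcal T_{i+1}(y)=2y\mathcal T_i(y)-\mathcal T_{i-1}(y)$ and (5) give $\mathcal N_r(g^{(i)})\le648(5H)^i$ for $r\le1/(2H)$.

Apply Lemma A.2 with $\theta=\varrho^{-1/2}$ and with $648H$ in place of $H$. A choice $n=O(M^2)$ makes its last bound at most $\omega/4$. The cost is $(648H)^{2n}=H^{O(M^2)}$. ∎

**Lemma A.5 (One head).** There is $C_1=e^{O(M)}$ such that the following holds. Consider a head of a network in $\mathcal F(Q,M,\Lambda,\tau)$, with rate $\lambda$, gain $\Gamma>0$, and gate rows of norm at most $R$, where $R\ge1$. Suppose its input has an expansion $u(\zeta)$ of deviation at most $\delta/R$ and cost $H$ in $[\cdot]_\lambda$. Then its output divided by $\Gamma$ has an expansion of size at most $C_1$ and cost $(RH)^{C_1}$ in $[\cdot]_\lambda$.

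**Proof of Lemma A.5:** By homogeneity, assume that $O,V,b,c$ have norm one, so that $\Gamma=\gamma$. Let $\psi_t,\chi_t$ be the coordinatewise values of $\psi,\chi$ at $Gu_t$. Since $e^{-a\Delta}=1-\lambda+\lambda\psi$ and $\Delta=\gamma\lambda\chi$, recurrence (1) reads
$$h_t=(1-\lambda)h_{t-1}+\lambda\big(\psi_t\odot h_{t-1}+\gamma v_t\big),\qquad v_t=\langle b,u_t\rangle\,\chi_t\odot Vu_t.$$
Define $\mathsf Uf=\mathsf F_\lambda(\psi\odot\mathsf Zf)$. Then $h=\mathsf Uh+\gamma\mathsf F_\lambda v$. The operator $\mathsf U$ is strictly causal, so iteration terminates at each position and gives
$$\frac y\gamma=\sum_{i\ge0}\langle c,u\rangle\,O\,\mathsf U^i\mathsf F_\lambda v. \tag{7}$$

Each coordinate of $Gu(\zeta)$ has deviation at most $\delta$ and cost $RH$. Lemma A.4 gives expansions $\psi(\zeta),\chi(\zeta)$ whose coordinates have modulus at most $2$ and cost $H_1=(RH)^{O(M^2)}\ge H$. Substitute $u(\zeta),\psi(\zeta),\chi(\zeta)$ into the $i$-th term of (7), and call the result $g^{(i)}(\zeta)$.

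*Size.* If $\bar\nu\ge1/\tau$, every coordinate of $\psi(\zeta)$ has modulus at most $\theta:=1-\omega/2$. The operators $\mathsf F_\lambda$ and $\mathsf Z$ do not increase $\|\cdot\|_\infty$, so $\|\mathsf U(\zeta)^i\|\le\theta^i$.

Otherwise, every sequence has length $S\le\tau$, and $\lambda<2/\tau$. At any position, $\mathsf U(\zeta)^i$ is a sum over strictly decreasing $i$-tuples of positions. Hence
$$\|\mathsf U(\zeta)^i\|\le\binom{\lfloor\tau\rfloor}i(2\lambda)^i\le\frac{4^i}{i!}\le e^82^{-i}\le e^8\theta^i.$$
Since $\|u(\zeta)\|_\infty\le2$, in both cases $g^{(i)}$ has size at most $16e^8\theta^i$.

*Cost.* Let $r\le1/(2H_1)$. By (5) and Lemma A.1(b), each application of $\mathsf U(\zeta)$ multiplies $\mathcal N_r$ by at most $72H_1$. The other factors contribute at most $48H_1^4$. Thus $\mathcal N_r(g^{(i)})\le(72H_1^4)^{i+1}$.

Lemma A.2 with $n=O(1/\omega)$ completes the proof. ∎

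### A.4 Multi-Layer Networks

**Proof of Theorem 4.2:** Discard heads of gain zero, whose output vanishes. Put $Y=2+J/\kappa$.

*Choice of profile.* Let $\Gamma_{q,\lambda}$ be the total gain of the heads of rate $\lambda$ in layer $q$. The shares $s_\lambda=\sum_q\Gamma_{q,\lambda}/(Q\Lambda)$ sum to at most one. Choose integers $n_\lambda\ge\lfloor\kappa s_\lambda\rfloor$ with sum $\kappa$. The resulting profile has $\mu_\lambda\ge\kappa s_\lambda/(J+\kappa)$, so
$$\Gamma_{q,\lambda}/\mu_\lambda\le Q\Lambda Y\qquad\text{for all }q,\lambda. \tag{8}$$

*Induction over layers.* Let $A=(C_1+2)\Lambda$ and $H_0=100QY$. We claim that, for a suitable $C_2=e^{O(M)}$, the output of layer $q$ has an expansion of size at most $A$ and cost
$$H_q=H_0^{(C_2\log\Lambda)^q}$$
in $[\cdot]_\mu$. For $q=0$, use the constant expansion of $x$.

Assume the claim for $q-1$. Apply (6) with $n=\lceil2\log(7A\Lambda/\delta)\rceil=O(M+\log\Lambda)$. This gives an expansion $u(\zeta)$ of the layer input with deviation at most $\delta/\Lambda$ and cost $H_{q-1}^{2n}$. By Lemma A.1(d), it has cost $6H_{q-1}^{2n}$ in every $[\cdot]_\lambda$.

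By Lemma A.5, each head divided by its gain has an expansion of size at most $C_1$ and cost $H'=(6\Lambda H_{q-1}^{2n})^{C_1}$. Let $f^\lambda(\zeta)$ be the resulting expansion of the sum of the heads of rate $\lambda$. By (4),
$$[f^\lambda_j]_\lambda\le\Gamma_{q,\lambda}H'^{\,j+1}.$$

The layer output has the expansion $Pu(\zeta)+\sum_\lambda f^\lambda(\zeta)$, whose size is at most $A$. By Lemma A.1(e) and (8), its $j$-th coefficient has $[\cdot]_\mu$ at most $2Q\Lambda YH'^{\,j+1}$. It therefore has cost $4Q\Lambda YH'$. Since $QY\le H_{q-1}$ and $\Lambda\le H_{q-1}^{\log\Lambda}$, this is at most $H_{q-1}^{C_2\log\Lambda}$, which proves the claim.

*Truncation.* Let $g$ be the sum of the coefficients of the final expansion up to index $j=\lceil\log(A/\varepsilon)\rceil$. By (4), $\|f-g\|_\infty\le\varepsilon$. The definition of cost and the bound $H_0\le Y^{Q+8}$ give
$$[g]_\mu\le H_Q^{j+1}\le Y^{(Q+8)(C_2\log\Lambda)^Q(j+1)}.$$
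The last exponent does not depend on $\kappa$. It is at most $\kappa$ for a suitable $C=e^{O(M)}$.

Finally,
$$|\Pi|=\binom{J+\kappa-1}{\kappa}\le(eY)^\kappa\le Y^{3\kappa}.$$
Lemma A.1(d) gives $[g]_*\le Y^{4\kappa}=B$, which provides the required $\alpha$.

*Single layer.* If $Q=1$ and the gate rows have norm at most $M$, apply Lemma A.5 directly to $x$, with $R=M$ and $H=100$. Then $H'=(100M)^{C_1}$ does not depend on $\Lambda$. The same truncation gives $[g]_\mu\le4\Lambda YH'^{\,j+1}$. This is at most $Y^\kappa$ when $\kappa\ge C\log(\Lambda/\varepsilon)$. ∎

## B Convergence of FedAvg

**Proof of Theorem 4.4:** Fix $f$ in the class. Take $\alpha$ from Theorem 4.2, and let $g=\mathbb E[\alpha\varphi]$. Define $\Theta^*=m^{-1/2}(\alpha^1,\dots,\alpha^m)$, where $\alpha^i$ corresponds to the $i$-th feature. Independence, Cauchy–Schwarz and $\mathbb E\varphi_t^4\le1$ give
$$\mathbb E\|\Theta^*\|_F^2\le DB^2\le\varepsilon^2T,\qquad\mathbb E\|\Theta^*\Phi_t(x)-g_t(x)\|^2\le DB^2/m\le\varepsilon^2. \tag{9}$$
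Hence $\mathbb E\,\mathcal L(\Theta^*\Phi)\le\mathcal L(f)+2\varepsilon$.

Now condition on the features, and write $\mathcal L_k(\Theta)$ for $\mathcal L_k(\Theta\Phi)$. Put
$$\sigma_k^2=\mathbb E_{\mathcal P_k}\sum_tw_t\|\Phi_t(x)\|^2,\qquad s_k=\sigma_k+1/T,\qquad s^2=\sum_kp_ks_k^2.$$
The function $\mathcal L_k$ is convex and $\sigma_k$-Lipschitz. Each perturbed update direction of client $k$ has second moment at most $s_k^2$.

Consider a local step in round $r$, with local iterates $\Theta_k$ and virtual average $\bar\Theta=\sum_kp_k\Theta_k$. Since $\eta E=\varepsilon$,
$$\mathbb E\|\Theta_k-\Theta^r\|_F\le\varepsilon s_k,\qquad\mathbb E\|\bar\Theta-\Theta^r\|_F\le\varepsilon s,\qquad\mathbb E\|\bar\Theta\|_F\le\varepsilon Ts.$$
Let $d_k\in\partial\mathcal L_k(\Theta_k)$ be the conditional mean of the unperturbed subgradient. Convexity and the Lipschitz bound give
$$\langle d_k,\bar\Theta-\Theta^*\rangle\ge\mathcal L_k(\Theta^r)-\mathcal L_k(\Theta^*)-s_k\big(2\|\Theta_k-\Theta^r\|_F+\|\bar\Theta-\Theta^r\|_F\big).$$
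After weighting by $p_k$ and summing, the last term has expectation at most $3\varepsilon s^2$. Expanding the square for the next virtual average $\bar\Theta^+$ therefore gives
$$\begin{aligned}\mathbb E\|\bar\Theta^+-\Theta^*\|_F^2\le{}&\mathbb E\|\bar\Theta-\Theta^*\|_F^2-2\eta\,\mathbb E[\mathcal L(\Theta^r)-\mathcal L(\Theta^*)]\\&+6\eta\varepsilon s^2+\eta^2s^2+\frac{2\eta}T\big(\|\Theta^*\|_F+\varepsilon Ts\big).\end{aligned}$$
Sum over all $ET$ steps and use convexity once more:
$$\mathbb E\,\mathcal L(\hat\Theta)-\mathcal L(\Theta^*)\le\frac{\|\Theta^*\|_F^2}{2\varepsilon T}+4\varepsilon s^2+\frac{\|\Theta^*\|_F}T+\varepsilon s. \tag{10}$$
Over the draw of the features, $\mathbb E\sigma_k^2\le1$. Since $T\ge256$, we have $\mathbb Es^2\le1.1$. By (9), the right side of (10) has mean at most $7\varepsilon$. Adding the earlier $2\varepsilon$ and taking the infimum over $f$ proves the theorem. ∎

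**Implementation by statistical queries.** Take one client and $E=1$. Replace a sample's subgradient by zero when its Frobenius norm exceeds $R=200T$. Query each entry, divided by $R$, with tolerance $(2TR\sqrt{Dm})^{-1}$. If $\sigma_1^2\le100$, the total error is at most $\sigma_1^2/R+1/(2T)\le1/T$.

By Markov's inequality and (9), with probability at least $0.97$ the following hold together: $\sigma_1^2\le100$, $\|\Theta^*\|_F^2\le100\varepsilon^2T$, and $\mathcal L(\Theta^*)\le\mathcal L(g)+100\varepsilon$. Then (10) gives excess loss $O(\varepsilon)$ using $DmT$ queries.

## C Lower Bound Proofs

Throughout Sections C.1–C.3, $M=1$. We use only the first output coordinate at the last position, with loss $\ell(y,y^*)=\ln(1+e^{-yy^*})$.

Let $j\ge41$ be an odd integer, to be chosen below, and put $L=j\,3^{Q-2}$. Let $k$ be the largest odd integer with $k\le L/2$, so that $k\ge L/3$. For $z$ uniform on $\{\pm1\}^n$ and a set $I\subseteq\{1,\dots,n\}$ of size $k$, define
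$$y^*=z_I:=\prod_{i\in I}z_i,\qquad s_I=\frac\pi{2L}\sum_{i\in I}z_i\in[-1,1].$$

### C.1 Encoding Bits in Timescales

**Lemma C.1.** Let $n\ge k$ be either $\lceil\Lambda\rceil k$ or $\lfloor\log_{100}\tau\rfloor$. There is an encoding $x(z)$, independent of $I$ and of dimension $n$ or $3$ respectively, with the following property. For every $I$, some layer satisfying Definition 4.1, all of whose heads have $\bar\nu\ge1/\tau$, outputs $s_I$ at the last position and zero earlier.

**Proof of Lemma C.1:** In the first case, use the single token $z/\sqrt n$ and no heads. The required skip matrix has norm $\pi\sqrt{nk}/(2L)\le\Lambda$.

In the second case, let $S=10\cdot100^n$ and $\lambda_i=100^{-i}$ for $1\le i\le n$. Block $i$ consists of the positions $t$ with $100^i/10\le S-t<10\cdot100^i$. These blocks are disjoint.

Let $W_{ii'}$ be the total weight that $(\mathsf F_{\lambda_i}\,\cdot)_S$ gives to block $i'$. The matrix $W$ is nonnegative, its row sums are at most one, and
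$$W_{ii}=(1-\lambda_i)^{1/(10\lambda_i)}-(1-\lambda_i)^{10/\lambda_i}\ge0.9-e^{-10}.$$
Hence $\|W^{-1}\|_{\infty\to\infty}\le2$. Set $v_t=(W^{-1}z)_i/2$ on block $i$, and $v_t=0$ outside the blocks. Then $|v_t|\le1$ and $(\mathsf F_{\lambda_i}v)_S=z_i/2$. The tokens are
$$x_t=\tfrac12\big(1,\ v_t,\ \mathbf 1\{t=S\}\big).$$

For each $i\in I$, use a head with $G=0$, $a=1$, $b=2e_1$, $V=2e_2^\top$ and $c=2e_3$. Choose its bias so that $\Delta=-\ln(1-\lambda_i)$, and set $O=\pi\lambda_i/(L\Delta)$. This head outputs $\pi z_i/(2L)$ at position $S$ and zero earlier.

It has $\bar\nu\ge\lambda_i\ge1/\tau$, $\gamma\le2$ and $|O|\le\pi/L$. The total gain is at most $16\pi k/L\le8\pi<\Lambda$. ∎

### C.2 Correlation with a Parity

**Lemma C.2.** There is an absolute constant $C'\ge1$ such that the following holds for both encodings and every $I$. Some network in $\mathcal F(Q,1,\Lambda,\tau)$ has output $f\in[-1,1]$ and satisfies $\mathbb E[z_If]\ge2^{-C'j}$.

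**Proof of Lemma C.2:** Start with the layer of Lemma C.1. A layer maps zero inputs to zero outputs and zero states, so the later layers act only at the last position.

Consider a scalar head with $a=b=c=V=1$, $\beta=0$ and $G=\theta\in[-1,1]$. It maps its last input $u$ to $Ou^3\operatorname{sp}(\theta u)$, and it has $\bar\nu\ge1/2$ and $\gamma<3$. With $\theta=0$, $O=4/\ln2$ and $P=-3$, the layer computes $\mathcal T_3(u)=4u^3-3u$, which preserves $[-1,1]$. After $Q-2$ such layers, the signal is $u=\mathcal T_{3^{Q-2}}(s_I)$.

The last layer can output $\pm u$ or $\pm\frac12u^3\operatorname{sp}(\theta u)$ for any $\theta\in[-1,1]$. All these outputs lie in $[-1,1]$. Let $\xi\le1$ be the largest of their correlations with $z_I$. We compare $\xi$ with the correlation of $\mathcal T_j(u)$.

*The polynomial has large correlation.* Since $L$ is odd, $\mathcal T_j(u)=\mathcal T_L(s_I)=\pm\sin(L\arcsin s_I)$. Since $k$ is odd, $\sin(Ls_I)=\pm z_I$. Neither sign depends on $z$. Moreover $|\arcsin s-s|\le|s|^3$ on $[-1,1]$, and
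$$L\,\mathbb E|s_I|^3\le L\Big(\frac\pi{2L}\Big)^3(3k^2)^{3/4}\le\frac{3.13}{\sqrt L}<\frac12.$$
Therefore $|\mathbb E[z_I\mathcal T_j(u)]|\ge1/2$.

*Its correlation is controlled by $\xi$.* The function $\Psi(\theta)=\frac12\mathbb E[z_Iu^3\operatorname{sp}(\theta u)]$ is holomorphic for $|\theta|<\pi$. It is bounded by an absolute constant on $|\theta|\le3$, and by $\xi$ on $[-1,1]$. Apply the two-constants theorem in the disc $|\theta|<3$ slit along $[-1,1]$. It gives $|\Psi|\le C_3\xi^{c_3}$ on $|\theta|\le1$, for absolute constants $C_3$ and $c_3\in(0,1]$. The Taylor coefficients of $\Psi$ obey the same bound.

The product formula for $\cosh$ gives
$$\operatorname{sp}(y)=\ln2+\frac y2+\sum_{l\ge0}\ln\Big(1+\frac{y^2}{\pi^2(2l+1)^2}\Big).$$
For $i\ge1$, the coefficient of $y^{2i}$ thus has modulus at least $\pi^{-2i}/i$. Together with $|\mathbb E[z_Iu]|\le\xi$, this shows that $|\mathbb E[z_Iu^l]|\le C_4^l\xi^{c_3}$ for every odd $l$, with an absolute $C_4\ge1$.

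The polynomial $\mathcal T_j$ is odd, and its coefficients have absolute sum at most $3^j$. Hence $1/2\le(3C_4)^j\xi^{c_3}$, which proves the lemma. ∎

### C.3 Statistical Query Bound

**Proof of Theorem 4.6:** Let $j$ be the largest odd integer with $j\le\log(1/\varepsilon)/(3C')$. For small $\varepsilon_0$ we have $j\ge41$, and the correlation $\xi$ in Lemma C.2 is at least $\varepsilon^{1/3}$. Both encodings fit in dimension $D$.

Multiply the last layer of that network by $\xi$, which keeps it in the class. Since $\ell(y,y^*)\le\ln2-yy^*/2+y^2/8$, its loss is at most
$$\ln2-3\xi^2/8\le\ln2-2\varepsilon.$$

Let $\hat f$ be the learner's output, and let $v$ be $\hat f/2$ clipped to $[-\ln2,\ln2]$. Then $\ell(\hat f,y^*)\ge\ln2-y^*v$. A successful learner therefore has $\mathbb E[z_Iv]\ge\varepsilon$. By Parseval's identity, a fixed output succeeds for at most $\varepsilon^{-2}$ sets $I$.

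Write each query as $q_0(z)+y^*q_1(z)$, with $|q_1|\le1$. Let the oracle answer $\mathbb Eq_0$ whenever this is within tolerance. By Parseval's identity again, that answer is invalid for at most $\vartheta^{-2}$ sets $I$.

Fix the learner's randomness, and follow the run in which every answer is $\mathbb Eq_0$. This is the actual run for all but $n_q/\vartheta^2$ sets $I$. Averaging over $I$ and the randomness gives
$$\frac{n_q}{\vartheta^2}+\varepsilon^{-2}\ge\frac12\binom nk\ge\frac12\Big(\frac nk\Big)^k.$$

If $J/k\le2\Lambda$, use the first encoding. Then $n/k\ge\Lambda\ge\sqrt{\Lambda+J/k}$.

Otherwise $J/k>100$, and we use the second encoding. Here $n=\lfloor\log_{100}\tau\rfloor\ge J/8$, so
$$\frac nk\ge\frac J{8k}\ge\sqrt{\frac{3J}{2k}}\ge\sqrt{\Lambda+\frac Jk}.$$

In both cases $(n/k)^k\ge(\Lambda+J/k)^{k/2}$. The right side is increasing in $k$, and $k\ge j\,3^{Q-3}\ge c_*3^Q\log(1/\varepsilon)$. ∎

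### C.4 Dependence on Selectivity

We use the following theorem of Klivans and Sherstov [19]. If a linear space of functions on $\{0,1\}^n$ approximates every disjunction $\bigvee_{i\in I}z_i$ pointwise within $1/3$, then its dimension is $2^{\Omega(\sqrt n)}$.

**Proof of Proposition 4.7:** Encode $z\in\{0,1\}^n$ by the tokens
$$e_{n+1},\ z_1e_1,\ \dots,\ z_ne_n,\ e_{n+2}.$$
For a set $I$, use one head with $a=3$, $\beta=-M$, $G=M\sum_{i\in I}e_i^\top$, $b=V^\top=e_{n+1}$, $c=e_{n+2}$ and $O=1/\operatorname{sp}(-M)$. Its gain and its gate norm are at most $2e^M$.

Only the first token writes to the state, so the last output is $\prod_{t\ge2}e^{-3\Delta_t}$. If $z_i=1$ for some $i\in I$, one factor equals $1/8$. Otherwise the product is at least $\exp(-3(n+1)e^{-M})>4/5$.

The output is thus within $1/5$ of $1-\bigvee_{i\in I}z_i$. Add the constant function to the approximating space. Since $1/5+1/8<1/3$, the cited theorem applies and gives dimension $2^{\Omega(\sqrt n)}=\exp(\Omega(e^{M/2}))$. ∎
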